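# Sample Complexity of Policy Gradient with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## The Price of Geometric Stopping

**Abstract.** Discounting rewards by $\gamma$ and stopping episodes with probability $1-\gamma$ define the same objective. We show that they define learning problems with different minimax exponents. We study the search for an $\epsilon$-stationary policy with $K$ actions, under the assumptions that give Defensive Policy Gradient its $O(\epsilon^{-3})$ rate. We give an explicit exponent $\kappa\in[2,3)$, determined by $K$, $\gamma$ and the stopping probability, such that $\widetilde O(d\,\epsilon^{-\kappa})$ episodes suffice for $d$ parameters and $\widetilde\Omega(\epsilon^{-\kappa+O(1/\sqrt d)})$ are necessary. The exponent equals two exactly when $K\gamma^2\le1$ without stopping, and exactly when $K\gamma\le1$ with it. Whenever $K\gamma>1$, geometric stopping costs a polynomial factor in every sufficiently large fixed dimension. The upper bound extends defensive sampling to many policies and needs no assumption on importance weights. The lower bound holds with observed states and actions, a known policy class, and parameter-independent rewards.

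## 1 Introduction

Policy gradient methods are commonly compared by the number of episodes they need to find an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) of the performance function $J$, that is, a parameter $\theta\in\mathbb R^d$ with

$$\|\nabla J(\theta)\|\le\epsilon .$$

REINFORCE uses $O(\epsilon^{-4})$ episodes (Yuan et al., 2022). Stochastic variance reduction lowers this to $O(\epsilon^{-3})$ if importance weights have uniformly bounded variance (Xu et al., 2020). Under the same hypothesis, reusing old trajectories gives $\widetilde O(\epsilon^{-2})$, with a dependence on $d$ (Montenegro et al., 2026). Paczolay et al. (2026) dispense with the hypothesis: their DEF-PG algorithm attains $O(\epsilon^{-3})$ through defensive importance sampling. They also prove a matching lower bound in a model with hidden states and actions and parameter-dependent rewards.

Two features of their analysis motivate this paper. It requires bounded scores, for which the standard example is a softmax policy over finitely many actions. It also replaces discounting with geometric stopping. This substitution preserves the objective and has no effect on the exponent of DEF-PG. However, a reward at depth $h$ contributes noise of variance $\gamma^{2h}$ when it is discounted, and of variance about $\gamma^h$ when it is observed with probability $\gamma^h$. Both are summable, so the difference is harmless when evaluating one policy. An optimizer must compare many policies, which can reach depth $h$ through $K^h$ action sequences. This leads to the following question:

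*With finitely many actions, does geometric stopping change the optimal sample complexity of finding an $\epsilon$-FOSP?*

We show that it does, and compute by how much. Let $\lambda=\log_K(1/\gamma)$. Among bounds polynomial in $d$, the optimal exponent of $1/\epsilon$ is

$$
2+\frac{(1-2\lambda)^2}{1+\lambda-2\lambda^2}\quad\text{without stopping},
\qquad
2+\frac{(1-\lambda)^2}{1+2\lambda-\lambda^2}\quad\text{with stopping}.
$$

These formulas hold for $\lambda<1/2$ and $\lambda<1$, respectively. Outside those ranges the exponent is two. For example, with two actions and $\gamma=0.7$, the exponents are $2$ and approximately $2.13$.

Both exponents are below three, so our upper bound improves on that of DEF-PG for every finite action set, discount factor and fixed dimension. Both tend to three as $K$ grows. Our results concern samples only: the running time of our algorithm is exponential in $d$.

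## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log(1/\epsilon)\rceil$. The letter $C$ denotes a positive constant that may change between occurrences and depends only on $K$, $\gamma$ and the parameter $\beta$ defined below. Tildes hide such constants and factors $\log^C(d/\epsilon)$.

**Policy optimization.** Consider a Markov decision process (MDP) with an arbitrary state space, $K\ge2$ actions and discount factor $\gamma\in(0,1)$. The reward at step $h\ge0$ is $R_{h+1}=R(S_h,A_h)$. For a known class $\{\pi_\theta:\theta\in\mathbb R^d\}$ of stationary policies with positive action probabilities, let

$$
J(\theta)=\sum_{h\ge0}J_h(\theta),\qquad J_h(\theta)=\gamma^h\,\mathbb E_\theta[R_{h+1}].
$$

The likelihood-ratio formula gives

$$
\nabla J_h(\theta)=\gamma^h\,\mathbb E_\theta\Big[R_{h+1}\sum_{i=0}^h\nabla\log\pi_\theta(A_i\mid S_i)\Big].\tag{1}
$$

We adopt the reward and score assumptions of Paczolay et al. (2026). Rescaling rewards and parameters sets their constants to one.

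**Assumption 1 (Bounded rewards).** $|R(s,a)|\le1$ for all $s,a$.

**Assumption 2 (Regular scores).** For all $s,a,\theta,\theta'$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le1$ and

$$
\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\nabla\log\pi_\theta(a\mid s)-\nabla\log\pi_{\theta'}(a\mid s)\|^2\le\|\theta-\theta'\|^2 .
$$

Their defensive coupling lemma provides unbiased estimates of $\nabla J(\theta)$ and $\nabla J(\theta')$ whose mean-square difference is at most $L^2\|\theta-\theta'\|^2$, where $L$ depends only on $\gamma$. By Jensen's inequality, $J$ is $L$-smooth.

**Stopping protocols.** Fix a continuation probability $\beta\in[\gamma,1]$. Each episode has an independent length $H$ with $\mathbb P(H>h)=\beta^h$. The learner observes $S_0,A_0,R_1,\dots,R_H,S_H$, may choose actions in any history-dependent way, and may end the episode early. The case $\beta=\gamma$ is *geometric stopping*, and $\beta=1$ is *no stopping*. The objective $J$ is the same for all $\beta$.

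Let $N^\star_\beta(\epsilon,d)$ be the infimum of all $n$ with the following property. For every policy class satisfying Assumption 2, some learner achieves $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\le\epsilon$ with at most $n$ expected episodes, in every MDP satisfying Assumption 1.

**The exponent.** Define

$$
\lambda=\log_K\frac1\gamma,\qquad
\rho=\max\Big\{0,\ \log_K\frac{K\gamma^2}{\beta}\Big\},\qquad
\xi=\frac{\rho}{\rho+\lambda(2+\rho)} .
$$

Both $\rho$ and $\xi$ lie in $[0,1)$. Our exponent has two equal expressions:

$$
\kappa=2+\rho\xi=(1-\xi)(2+\rho/\lambda).\tag{2}
$$

## 3 Algorithm

DEF-PG keeps its importance weights bounded by running both policies that it compares. We need to compare exponentially many policies, so we run only those that earlier samples cover poorly.

Fix a depth $h$ and a finite set $G$ of parameters. A *draw from $\theta$* runs $\pi_\theta$ until an episode has $H>h$, and returns its prefix $x=(S_0,A_0,\dots,S_h,A_h,R_{h+1})$. It costs $\beta^{-h}$ episodes in expectation. Relative to the prefix distribution of a reference policy $\bar\pi$, the draw has the computable density

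$$p_\theta(x)=\prod_{i=0}^h\frac{\pi_\theta(A_i\mid S_i)}{\bar\pi(A_i\mid S_i)} .$$

Suppose $p_\theta\le W$ for all $\theta\in G$. We use two references:

- *Global:* $\bar\pi$ is uniform and $W=K^{h+1}$.
- *Local:* $\bar\pi=\pi_{\bar\theta}$ and $G$ lies within distance $1/(h+1)$ of $\bar\theta$. Assumption 2 gives $W=e$.

Algorithm 1 maintains the part $r_\theta$ of each density that has not yet been covered, together with an estimate $\widehat U_\theta$ of its mass. Whenever these masses halve, the cap on the weights doubles. Each phase then contributes the same order of variance.

**Algorithm 1 (COVER).** Input: $G,h,\bar\pi,W$, integrands $f_\theta$, accuracy $\delta\in(0,1)$, failure probability $p$.

1. Set $M=\lceil\log_2(2/\delta)\rceil$, $\Gamma=\log\big(2|G|(5^d+1)/p\big)$ and $\bar\omega=4^{-M}/(72M\Gamma)$.
2. For all $\theta\in G$, set $r_\theta=p_\theta$, $\widehat U_\theta=1$ and $\widehat f_\theta=0$.
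3. For each phase $l=0,\dots,M-1$, repeat while some $\theta'\in G$ has $\widehat U_{\theta'}>2^{-l-1}$:
   - If this phase has already made $\lfloor8W/\bar\omega\rfloor$ draws, abort and return zeros.
   - Define the functions $\omega_\theta=\min\{2^l\bar\omega,\ r_\theta/p_{\theta'}\}$ for $\theta\in G$, and then draw $x$ from $\theta'$.
   - For every $\theta$, add $\omega_\theta(x)f_\theta(x)$ to $\widehat f_\theta$, subtract $\omega_\theta(x)$ from $\widehat U_\theta$, and subtract the function $\omega_\theta p_{\theta'}$ from $r_\theta$.
4. Return $(\widehat f_\theta)_{\theta\in G}$.

By (1), both $J_h$ and $\nabla J_h$ equal $(h+1)\gamma^h$ times the expectation of an integrand of norm at most one. To *estimate* either to accuracy $a$, we call COVER with $\delta=a/((h+1)\gamma^h)$. If $\delta\ge1$, we return zero without sampling.

The main algorithm treats early and late rewards differently. Early rewards involve few action sequences, so their gradients are estimated once for all policies. Late rewards carry little noise, so their gradients can be estimated afresh as the policy moves. Set

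$$T=\epsilon^{-\xi},\qquad \eta=T\epsilon,\qquad \epsilon_1=\epsilon/8,\qquad \alpha=\epsilon_1/(2L).$$

Let $\bar H=O(\ell)$ be the least integer with $\sum_{h\ge\bar H}(h+1)\gamma^h\le\epsilon_1/2$. Let $G$ consist of the points of the lattice $\frac{\alpha}{5\sqrt d}\mathbb Z^d$ of norm at most $4/((1-\gamma)\epsilon_1)$. All calls to COVER use

$$p=\frac{\epsilon(1-\gamma)^2}{2\bar H(3+64T\bar H)} .$$

**Algorithm 2 (SPLIT-PG).**

1. *Warm start.* For $h<\bar H$, estimate $J_h$ on $G$ to accuracy $\eta/(2\bar H)$ with the global reference. Call the sum $\widehat J$. Start at a maximizer over $G$ of $\widehat J(\theta)-\frac{\epsilon_1}{2}\|\theta\|+2\eta\mathbf 1\{\theta=0\}$.
2. *Early rewards.* For $h<\bar H$ with $K^h<T$, estimate $\nabla J_h$ on $G$ to accuracy $\epsilon_1/(2\bar H)$ with the global reference.
3. *Late rewards.* Make the current point the anchor $\bar\theta$. For the remaining $h<\bar H$, estimate $\nabla J_h$ to the same accuracy on $\{\theta\in G:\|\theta-\bar\theta\|\le1/\bar H\}$ with the local reference.
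4. *Ascent.* Let $\widehat g$ be the sum of the gradient estimates at the current point $\theta$. If $\|\widehat g\|\le3\epsilon_1$, output $\theta$. Otherwise move to a lattice point nearest to $\theta+\alpha\widehat g/\|\widehat g\|$.
5. If the new point is outside $G$, or the ascent path is longer than $64T$, output $0$. Otherwise go to Step 3 if the point is farther than $1/\bar H$ from the anchor, and to Step 4 if it is not.

Only policies in the given class are executed. The uniform policy serves only to normalize densities.

## 4 Sample Complexity Upper Bounds

We first bound the cost of the sampler. Proofs for this section are in Appendix A.

**Lemma 1 (Defensive sampling for many policies).** *Suppose $p_\theta\le W$ on $G$ and each $f_\theta$ takes values in the unit ball of $\mathbb R^d$. Then COVER makes $O(WM^2\Gamma/\delta^2)$ draws. With probability at least $1-p$, it returns estimates with $\|\widehat f_\theta-\mathbb E_\theta f_\theta\|\le\delta$ for all $\theta\in G$.*

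The warm start therefore costs about $\eta^{-2-\rho/\lambda}$ episodes and leaves an ascent path of length $O(T)$. Following that path costs about $T^\rho\epsilon^{-2}$. Equation (2) states that these costs balance.

**Theorem 2 (Sample complexity of SPLIT-PG).** *Under Assumptions 1 and 2, for every $\beta\in[\gamma,1]$, $d\ge1$ and $\epsilon\in(0,1/3)$, SPLIT-PG satisfies $\mathbb E\|\nabla J(\theta_{\rm OUT})\|\le\epsilon$ and uses*

$$\widetilde O(d\,\epsilon^{-\kappa})$$

*episodes in expectation. Moreover, $J(\theta_{\rm OUT})\ge J(0)$ with probability at least $1-\epsilon$.*

Each episode can be ended after $\bar H$ steps, so the same bound holds for transitions. Table 1 summarizes the exponents.

**Table 1.** Exponents of $1/\epsilon$ under Assumptions 1 and 2. Numerical values are for $K=2$. The first two rows are optimal in the sense of Theorem 3.

| Bound | $\rho$ | Exponent is 2 iff | $\gamma=0.7$ | $\gamma=0.8$ | $\gamma=0.9$ | Dimension factor |
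|---|---|---|---|---|---|---|
| No stopping | $\max\{0,1-2\lambda\}$ | $K\gamma^2\le1$ | 2 | 2.11 | 2.44 | $d$ |
| Geometric stopping | $\max\{0,1-\lambda\}$ | $K\gamma\le1$ | 2.13 | 2.30 | 2.56 | $d$ |
| DEF-PG | – | – | 3 | 3 | 3 | none |

## 5 Sample Complexity Lower Bounds

We now show that no learner improves on $\kappa$. The proof is in Appendix B.

**Hard instances.** The performance function has a rising ridge made of about $T=\epsilon^{-\xi}$ stages. Each stage has a secret key, and every approximately stationary point encodes the last key. Rewards are paid at two depths.

The deep rewards supply the height of the ridge. They sit among too many action sequences to be found by search, and they give no hint about the next key. The shallow rewards supply the hints: a policy holding one key receives a weak signal about the adjacent keys. In each episode, keys are mapped to action sequences by a fresh random hash function, which is part of the observed state. This prevents the learner from concentrating its samples on a stage whose key it does not know.

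**Sample complexity.** Searching for the deep rewards and reading the hints in order turn out to have the two costs that SPLIT-PG balances.

**Theorem 3 (Observed-trajectory lower bound).** *Fix $K\ge2$, $\gamma\in(0,1)$ and $\beta\in[\gamma,1]$. There are $C,d_0,\epsilon_0>0$ such that, for $d\ge d_0$ and $\epsilon\le\epsilon_0$,*

$$
N^\star_\beta(\epsilon,d)\ \ge\ \frac{\epsilon^{-\kappa+C/\sqrt d}}{\log^C(1/\epsilon)} .
$$

*Also, $N^\star_\beta(\epsilon,d)\ge\epsilon^{-2}/C$ for every $d\ge1$ and $\epsilon\le\epsilon_0$. Both bounds hold for finite MDPs with a known reward function and a known initial distribution.*

The learner may output any point of $\mathbb R^d$, including a saddle point or a minimum.

**Corollary 4 (The price of geometric stopping).**

1. *If $\log^2(1/\epsilon)\le d\le\log^{O(1)}(1/\epsilon)$, then $N^\star_\beta(\epsilon,d)$ equals $\epsilon^{-\kappa}$ up to polylogarithmic factors.*
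2. *If $K\gamma\le1$, both $N^\star_\gamma$ and $N^\star_1$ are $\widetilde\Theta(\epsilon^{-2})$ in every fixed dimension.*
3. *If $K\gamma>1$, there is $c>0$ such that $N^\star_\gamma(\epsilon,d)\ge\epsilon^{-c}N^\star_1(\epsilon,d)$ for every sufficiently large fixed $d$ and all small $\epsilon$.*
4. *For every $\gamma$ and every $\kappa'<3$, there are $K$ and $d$ such that $N^\star_1(\epsilon,d)\ge\epsilon^{-\kappa'}$ for all small $\epsilon$.*

*Proof.* Combine Theorems 2 and 3. In (1), the factor $\epsilon^{C/\sqrt d}$ is bounded below. In (2), $\rho=0$ for both protocols. In (3), $\rho$ is strictly larger for $\beta=\gamma$ than for $\beta=1$, and $\kappa$ is strictly increasing in $\rho$. In (4), $\lambda\to0$ and $\rho\to1$ as $K\to\infty$. ∎

Part (4) shows that three is the best exponent valid for all action sets. At the level of exponents, this settles the $\epsilon^{-3}$ part of the question that Paczolay et al. (2026) leave open for observed trajectories.

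## 6 Related Works

**Local convergence.** The closest upper bounds are those of Paczolay et al. (2026) and Montenegro et al. (2026). The first is dimension-free and computationally efficient, and remains preferable when $d$ exceeds roughly $\epsilon^{\kappa-3}$. The second also reuses trajectories through uniform concentration, and its authors ask whether their bound on the importance weights can be removed. Theorems 2 and 3 show that, with finitely many actions and polynomial dependence on $d$, the rate $\widetilde O(\epsilon^{-2})$ is attainable without that bound exactly when $K\gamma^2\le\beta$.

**Discounting and random horizons.** The equivalence of the two objectives is classical (Puterman, 1994). Zhang et al. (2020) use rollouts with $\beta=\sqrt\gamma$, and Poiani et al. (2023) optimize trajectory lengths for Monte Carlo evaluation. The $K^h$ cost of evaluating a policy class from shared trajectories goes back to Kearns et al. (1999). The threshold $K\gamma^2=1$ and the exponent $\max\{2,1/\lambda\}$ appear in open-loop planning (Bubeck and Munos, 2010). That exponent is the cost of our warm start when $\beta=1$. We know of no earlier result giving the exponent $\kappa$ or separating the two protocols for stationarity.

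**Importance sampling.** COVER builds on multiple and defensive importance sampling (Veach and Guibas, 1995; Owen and Zhou, 2000). Its bound on the number of draws is a coverability argument in the style of Xie et al. (2023). Its weights are fixed before each draw, which avoids the bias that Montenegro et al. (2026) identify in the adaptive balance heuristic.

**Lower bounds for local convergence.** Balancing global search against local ascent is due to Aldous (1983) and Vavasis (1993). Sequentially revealed chains underlie the bounds of Carmon et al. (2020) and Arjevani et al. (2023). Hidden ridges are used by Vavasis (1993), Bubeck and Mikulincer (2020) and Ou et al. (2026). These works count local oracle calls, whereas one observed trajectory can inform the learner about every policy. Our signed hashing comes from CountSketch (Charikar et al., 2002), and the second-moment step in Lemma 7 follows the idea of the leftover hash lemma (Impagliazzo et al., 1989).

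**Global convergence.** Cesani et al. (2026) use defensive sampling and geometric stopping to obtain nearly matching $\epsilon^{-2}$ bounds for the performance gap under gradient domination. We make no such assumption.

## 7 Conclusion

With finitely many actions and polynomial dependence on the dimension, the optimal exponent for finding a stationary policy is below three. It varies continuously with the discount factor, and geometric stopping increases it exactly when $K\gamma>1$.

Several questions remain. We do not know whether a polynomial-time algorithm attains $\kappa$, or what the exact exponent is in a small fixed dimension when $\rho>0$. Our constants and logarithmic powers are not uniform as $\gamma\to1$. Finally, the hard instances use very large state spaces and a specially designed policy class, so particular classes may be easier.

## Appendix A Proofs of Upper Bounds

### A.1 Proof of Lemma 1

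We use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its absolute value ever reaches $a$ with probability at most $2\exp\big(-a^2/(2v+2ab)\big)$.

Write $\delta'=2^{-M}\in(\delta/4,\delta/2]$. Let $\bar{\mathbb E}$ denote integration over a prefix generated by $\bar\pi$, and put $U_\theta=\bar{\mathbb E}r_\theta$. In each round, the conditional mean of $\omega_\theta(x)f(x)$ is $\bar{\mathbb E}[\omega_\theta p_{\theta'}f]$, which is the decrease in $\bar{\mathbb E}[r_\theta f]$. Therefore

$$
U_\theta-\widehat U_\theta
\qquad\text{and}\qquad
X_\theta=\widehat f_\theta-\bar{\mathbb E}[(p_\theta-r_\theta)f_\theta]
$$

are martingales. Take a $1/2$-net of the unit sphere with at most $5^d$ points. Consider the scalar martingales $U_\theta-\widehat U_\theta$ and $\langle u,X_\theta\rangle$, for $\theta\in G$ and $u$ in the net. Stop them all as soon as one exceeds $\delta'/4$ in absolute value.

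**Concentration.** Every phase $l$ begun before this time starts with $U_\theta\le2^{-l}+\delta'/4\le2^{1-l}$. The conditional variance of an increment is at most $2^l\bar\omega$ times the decrease in $U_\theta$. Hence each phase contributes variance at most $2\bar\omega$. Increments are bounded by $2^M\bar\omega=\bar\omega/\delta'$.

Apply Freedman's inequality with $a=\delta'/4$ and $v=2M\bar\omega$. Each martingale fails with probability at most $2e^{-\Gamma}$. With probability at least $1-p$, none exceeds $\delta'/4$. We work on this event.

**No phase aborts.** In phase $l$, let $s(x)$ be the sum of the densities already sampled in that phase. The update rule gives $r_\theta\le p_\theta$ and $r_\theta\le\max\{0,W-2^l\bar\omega s\}$. Every selected $\theta'$ thus satisfies

$$
2^{-l-2}\le U_{\theta'}\le\bar{\mathbb E}\big[p_{\theta'}\mathbf 1\{s<W/(2^l\bar\omega)\}\big].
$$

Summed over the selections of the phase, the integrands are pointwise at most $W/(2^l\bar\omega)+W\le2W/(2^l\bar\omega)$. So there are at most $8W/\bar\omega$ selections, counting any that would trigger an abort. Hence no abort occurs.

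**Accuracy and cost.** At termination, $U_\theta\le5\delta'/4$, and the net gives $\|X_\theta\|\le\delta'/2$. The error is at most their sum, which is below $\delta$. On every run, the number of draws is at most $8WM/\bar\omega=O(WM^2\Gamma/\delta^2)$. ∎

### A.2 Proof of Theorem 2

Step 5 allows at most $1+64T\bar H$ anchors. By Lemma 1 and the choice of $p$, all calls succeed with probability at least $1-\epsilon(1-\gamma)^2/2$. On this event, $|\widehat J-J|\le\eta$ on $G$, and every $\widehat g$ used is within $\epsilon_1$ of the true gradient.

**Correctness.** Let $\Psi(\theta)=J(\theta)-\frac{\epsilon_1}{2}\|\theta\|$. The starting point $\theta_1$ satisfies

$$\Psi(\theta_1)\ge\Psi(0),\qquad \Psi(\theta_1)\ge\max_G\Psi-4\eta .$$

An ascent step $\Delta$ differs from $\alpha\widehat g/\|\widehat g\|$ by at most $\alpha/10$. Thus $\|\Delta\|\le1.1\alpha$ and $\langle\widehat g,\Delta\rangle\ge2.7\alpha\epsilon_1\ge2.4\epsilon_1\|\Delta\|$. By smoothness,

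$$
J(\theta+\Delta)-J(\theta)\ge\Big(2.4\epsilon_1-\epsilon_1-\frac L2\|\Delta\|\Big)\|\Delta\|\ge\epsilon_1\|\Delta\| .
$$

So $\Psi$ increases by at least $\epsilon_1\|\Delta\|/2$. Since $\Psi$ stays at least $\Psi(0)$ and $|J|\le1/(1-\gamma)$, all iterates belong to $G$. The path length is then at most $8\eta/\epsilon_1=64T$.

Each step has length at least $0.9\alpha$, so the algorithm ends in Step 4. Its output has $\|\nabla J\|\le4\epsilon_1=\epsilon/2$ and $J\ge J(0)$. On the failure event, (1) gives $\|\nabla J\|\le(1-\gamma)^{-2}$. This adds at most $\epsilon/2$ to the expectation.

**Cost.** We have $\log|G|=\widetilde O(d)$. By Lemma 1, an estimate at depth $h$ with accuracy $a$ costs $\widetilde O\big(dW(\gamma^2/\beta)^ha^{-2}\big)$ expected episodes. Also $\gamma^2/\beta\le K^{\rho-1}$.

- The warm start samples only depths with $\gamma^h>\eta/(2\bar H^2)$. At these depths, $K^{\rho h}\le(2\bar H^2/\eta)^{\rho/\lambda}$. Its cost is $\widetilde O(d\,\eta^{-2-\rho/\lambda})$.
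- The early rewards have $K^{\rho h}\le T^\rho$. Their cost is $\widetilde O(d\,T^\rho\epsilon^{-2})$.
- The late rewards have $W=e$ and $K^{(\rho-1)h}\le T^{\rho-1}$. Over $\widetilde O(T)$ anchors, their cost is $\widetilde O(d\,T^\rho\epsilon^{-2})$.

By (2), each cost is $\widetilde O(d\,\epsilon^{-\kappa})$. ∎

## Appendix B Proofs of the Lower Bounds

It suffices to construct a random MDP on which every learner limited to $n$ episodes has $\|\nabla J(\theta_{\rm OUT})\|>8\epsilon$ with probability at least $1/4$. A learner with at most $n/8$ expected episodes exceeds $n$ with probability at most $1/8$. Its expected gradient norm therefore exceeds $\epsilon$, and $N^\star_\beta\ge n/8$.

Throughout, the actions are $[K]$, with $\operatorname{sgn}(1)=1$ and $\operatorname{sgn}(a)=-1$ for $a\ne1$. Each MDP has two *outcome states*, $+1$ and $-1$. They pay their label and lead to an absorbing state. All other rewards are zero. Policies are uniform in the outcome and absorbing states. Auxiliary notation in this appendix is independent of Section 3.

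### B.1 The bound of order $\epsilon^{-2}$

Take two equally likely initial states. The policy plays action 1 with probability $\frac12+\frac14\sin\theta_1$ in the first and $\frac12+\frac14\cos\theta_1$ in the second. The other actions share the remaining probability equally. Differentiating twice verifies Assumption 2.

In MDP $i\in\{1,2\}$, the next state is an outcome with mean $r\operatorname{sgn}(A_0)\mathbf 1\{S_0=i\}$, where $r=128\epsilon/\gamma\le1/2$. The two gradient norms are $32\epsilon|\cos\theta_1|$ and $32\epsilon|\sin\theta_1|$. They cannot both be at most $8\epsilon$.

Each episode contributes at most $2r^2$ to the Kullback–Leibler divergence. For $n=\lfloor1/(4r^2)\rfloor$, Pinsker's inequality bounds the total variation distance by $1/2$. The average failure probability is therefore at least $1/4$.

This proves the second bound of Theorem 3, and also the first when $\rho=0$.

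### B.2 Parameters

From now on $\rho>0$, which implies $\lambda<1$. Set

$$
m_0=\lceil2/\lambda\rceil,\qquad
k=\min\big\{\ell,\lfloor\sqrt{d/(9m_0)}\rfloor\big\},\qquad
m=m_0k^2,\qquad
Q=\lceil e^{43}\epsilon^{-4/k}\rceil .
$$

We use $8m+1\le d$ coordinates, and the policy ignores the others. Note that $Q\le C\epsilon^{-C/\sqrt d}$. Let

$$\bar\epsilon=\epsilon\,(Q\ell)^{C_*},\qquad T=\lceil\bar\epsilon^{-\xi}\rceil,$$

where $C_*$ is a constant fixed in Lemma 6. Call a quantity *moderate* if it is at most $(Q\ell)^C$ with $C$ independent of $C_*$.

After fixing $C_*$, we take $d_0$ large and $\epsilon_0$ small. We may therefore assume

$$\bar\epsilon\le\sqrt\epsilon,\qquad mQ^2\le\epsilon^{-1/10},\qquad T\le1/\epsilon .$$

### B.3 A bounded landscape whose stationary points reveal a key

Let $\phi$ be the smooth step equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $(1+e^{1/u-1/(1-u)})^{-1}$ in between. It satisfies $\phi(u)+\phi(1-u)=1$. On $(0,1)$, its derivative is $\phi(1-\phi)\big(u^{-2}+(1-u)^{-2}\big)$. Consequently,

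$$
\phi(1-\phi)\le\phi'\le C\ell^2(\phi+\epsilon^2).\tag{3}
$$

For the upper bound, use $\phi'\le2\phi/u^2$ on $(0,1/2]$, together with $\phi\le e^{2-1/u}$ when $u<1/(2\ell)$. For $u\ge1/2$, use $\phi\ge1/2$ and the boundedness of $\phi'$.

Put $D=10Q$ and $\mathcal Z=\{10,20,\dots,D\}$. Define a bump and a tent:

$$
\psi(u)=\phi(2-|u|),\qquad \chi(u)=\int_{|u|}^\infty\phi(v)\,\phi(2D+2-v)\,dv .
$$

Both are smooth, nonnegative and nonincreasing in $|u|$. Moreover, $\chi\le2D+2$, and $|\chi'(u)|=1$ for $1\le|u|\le2D+1$.

**The ridge and the hints.** Split $y\in\mathbb R^{4m+1}$ into a scalar $y_0$ and four registers in $\mathbb R^m$. Write $x_j$ for register number $j\bmod4$. Define the clock $t=y_0-D-1$, and let $t_0=2D+3$.

The secret is a sequence of keys $z=(z_1,\dots,z_T)$ with $z_j\in\mathcal Z^m$. For $j\in[T]$, set

$$
w_j=\phi(1-|t-j|),\qquad g_j=\prod_{i=1}^m\psi(x_{j,i}-z_{j,i}).
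$$

Stage 0 has a fixed dummy key $z_0$, with $w_0=\phi(t+t_0)\phi(1-t)$ and $g_0=1$. With $\mathcal N_j=\{j-1,j+1\}\cap[T]$, define

$$
\mathsf R=2(t+t_0)\sum_{j=0}^Tw_jg_j,\qquad
\mathsf G=a\sum_{j=0}^T\psi(t-j)\,g_j\sum_{j'\in\mathcal N_j}\sum_{i=1}^m\chi(x_{j',i}-z_{j',i}).
$$

Here $a=a_0/(mQ)$. At most four factors $\psi(t-j)$ are nonzero at any $t$. A small absolute constant $a_0$ therefore ensures $\mathsf G\le1$ and $|\partial_t\mathsf G|\le1/4$.

**Extension to the whole space.** A bounded objective also has approximate minima, and possibly saddle points. We hide these by placing a signed copy of the construction in every cell of a periodic background.

Let $\Lambda=\Lambda_0(T+Q)$ for a large absolute constant $\Lambda_0$. Define the smooth function $b$ by

$$
b(u)=\int_{|u|}^{4\Lambda}\phi(v-D)\,dv\quad(|u|\le4\Lambda),\qquad b(u+8\Lambda)=-b(u).
$$

For $\theta\in\mathbb R^{8m+1}$, let $B(\theta)=\sum_ib(\theta_i)$. Write $\theta=8\Lambda\mathbf n+y$, with $\mathbf n$ integral and $y\in[-4\Lambda,4\Lambda)^{8m+1}$. At least $4m+1$ entries of $\mathbf n$ have the same parity. Let $I$ index the first $4m+1$ of them, and let $\varsigma=(-1)^{n_i}$ for $i\in I$.

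For a function $P$ on $\mathbb R^{4m+1}$, put

$$P^\sharp(\theta)=\varsigma\,P(y_I)\prod_{i}\psi(y_i/\Lambda).$$

The product vanishes near cell boundaries, so this operation preserves smoothness. Finally, let

$$F_z=B+\mathsf R^\sharp+\mathsf G^\sharp .$$

Let $\widehat z(\theta)$ be the register $x_T$ of $y_I$, rounded coordinatewise to $\mathcal Z$. This map does not depend on $z$.

**Lemma 5 (Stationary points reveal the last key).** *Let $\delta=\delta_0/(mQ\ell^2)$ for a sufficiently small absolute constant $\delta_0$. If $\|\nabla F_z(\theta)\|\le\delta$, then $\widehat z(\theta)=z_T$.*

*Proof.* Suppose first that $|y_i|\ge\Lambda$ for some $i$. Then $|\partial_iB|=1$, and $(\mathsf R+\mathsf G)(y_I)$ has zero derivative in $y_i$. Since $0\le\mathsf R+\mathsf G\le2(T+1+t_0)+1$, the derivative of the cutoff contributes at most $1/2$ when $\Lambda_0$ is large. This contradicts the hypothesis.

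Hence $\|y\|_\infty<\Lambda$, and the cutoff is locally one. Every partial derivative of

$$\Phi(y_I)=\sum_{i\in I}b(y_i)+\mathsf R+\mathsf G$$

is then at most $\delta$ in absolute value. We consider the possible values of the clock.

If $t\le1-t_0$, the background has slope $1$ in $t$ and $\partial_t\mathsf R\ge0$. If $1-t_0\le t\le0$, then $\partial_t\mathsf R=2$. Both cases give $\partial_t\Phi\ge3/4$, which is impossible. So $t\ge0$, where the background has slope $-1$.

If $t\ge T$ and $g_T=0$, then $\partial_t\Phi\le-3/4$. If $t\ge T$ and $g_T>0$, then $\|x_T-z_T\|_\infty<2$, and the conclusion follows.

It remains to exclude $t\in[j_0,j_0+1]$ with $0\le j_0<T$. Only stages $j_0-2,\dots,j_0+3$ occur in the terms active at this time. Fix $j\in\{j_0,j_0+1\}$ with $j\ge1$. No other such stage shares its register. Therefore, moving $x_{j,i}$ toward $z_{j,i}$ cannot decrease any term of $\mathsf R$ or $\mathsf G$. It cannot decrease the background either, because $z_{j,i}\in[-D,D]$. The derivative in this direction is thus a sum of nonnegative terms, and each must be at most $\delta$.

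*Case 1: one of $g_{j_0},g_{j_0+1}$ is at least $1/2$.* Call its index $j'$ and the other index $j$. We claim that $g_j=1$. This is immediate if $j=0$. Otherwise, consider a coordinate $i$.

- If $1<|x_{j,i}-z_{j,i}|\le2D+1$, the hint from stage $j'$ contributes at least $a/2>\delta$.
- If $|x_{j,i}-z_{j,i}|>2D+1$, the background contributes $1$.

Both are impossible, so $g_j=1$. Exchanging the indices gives $g_{j'}=1$. Since $w_{j_0}+w_{j_0+1}=1$ on this interval, $\partial_t\mathsf R=2$. Hence $\partial_t\Phi\ge3/4$, a contradiction.

*Case 2: both are below $1/2$.* Then $j_0\ge1$. For each $j\in\{j_0,j_0+1\}$, sum the directional derivatives of its ridge term over the register. The lower bound in (3) gives

$$
m\delta\ \ge\ 2(t+t_0)w_jg_j\sum_i\big(1-\psi(x_{j,i}-z_{j,i})\big)\ \ge\ (t+t_0)w_jg_j ,
$$

because the sum is at least $1-g_j$. The upper bound in (3) now yields

$$
\partial_t\mathsf R\le2\sum_{j=j_0}^{j_0+1}g_j\big(w_j+(t+t_0)|w_j'|\big)
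\le C\ell^2\big(m\delta+(T+t_0)\epsilon^2\big)\le\tfrac14 .
$$

Thus $\partial_t\Phi\le-1/2$, again a contradiction. ∎

### B.4 Realization by an MDP

We now build a policy class that does not depend on $z$.

**Items.** List every term that could occur in $F_z$, over all secrets, in two sets.

- $V_1$ contains an item $*$ and all pairs $(j,\zeta)\in[T]\times\mathcal Z^m$. Set $f_*=\big(B+(2(t+t_0)w_0)^\sharp\big)/T$. Set $f_{(j,\zeta)}=(2(t+t_0)w_jg_j)^\sharp/T$, with $\zeta$ in place of $z_j$.
- $V_2$ contains all tuples $v=(j,\zeta,j',i,\zeta')$, where $0\le j\le T$, $\zeta$ is a possible key of stage $j$, $j'\in\mathcal N_j$, $i\in[m]$ and $\zeta'\in\mathcal Z$. Set $f_v=\big(a\,\psi(t-j)\,g_j\,\chi(x_{j',i}-\zeta')\big)^\sharp$, again with $\zeta$ in place of $z_j$.

Let $\Sigma_c\subseteq V_c$ consist of the correct items. These are $*$ and the items with $\zeta=z_j$ and, in $V_2$, also $\zeta'=z_{j',i}$. Then

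$$
F_z=T\sum_{v\in\Sigma_1}f_v+\sum_{v\in\Sigma_2}f_v .\tag{4}
$$

The sizes $|\Sigma_1|=T+1$ and $|\Sigma_2|\le2mT$ do not depend on $z$. Every $f_v$ and its first two derivatives have moderate uniform bounds.

**Distributions over items.** For an item beginning with $(j,\zeta)$, where $j\ge1$, define

$$
e_v(\theta)=\phi(3-|t-j|)\prod_{i=1}^m\phi(3-|x_{j,i}-\zeta_i|)\prod_{i}\phi(3-|y_i|/\Lambda).
$$

For all other items, let $e_v=1$. Each $e_v$ is smooth and equals one on the support of $f_v$. At any $\theta$, at most six pairs $(j,\zeta)$ with $j\ge1$ give a nonzero value. So at most $14mQ$ items in each $V_c$ have $e_v\ne0$.

On $V_c$, define the distribution $\mu_\theta(v)\propto|V_c|^{e_v(\theta)}$. On the support of $f_v$, it satisfies $\mu_\theta(v)\ge1/(14mQ+1)$. Choose $\iota>0$, with $1/\iota$ moderate, so that $\iota|f_v(\theta)|\le\mu_\theta(v)/2$ for all $v$ and $\theta$. Then

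$$q_\theta(v,s)=\tfrac12\big(\mu_\theta(v)+s\,\iota f_v(\theta)\big),\qquad s\in\{-1,1\},$$

is a distribution with $q_\theta(v,s)\ge\mu_\theta(v)/4$.

Since $\log|V_c|$ is moderate, so are the first two derivatives of $\log\mu_\theta(v)$. The derivatives of $f_v$ vanish off its support, and on its support $1/q_\theta$ is moderate. Hence, for some moderate $Y\ge1$,

$$\|\nabla q_\theta\|\le Yq_\theta,\qquad\|\nabla^2q_\theta\|\le Yq_\theta .\tag{5}$$

**Depths and signals.** Let $h_1$ be the largest integer with $\gamma^{h_1}\ge T\bar\epsilon$. Let $h_2$ be the smallest integer with $K^{h_2}\ge mQ^2T$. Write $K_c=K^{h_c}$. For small $\epsilon$,

$$|\Sigma_c|\le K_c\le\epsilon^{-m_0},\qquad\text{and hence}\qquad K_c^k\le Q^{m/2}.\tag{6}$$

For $c=1$, this follows from $(T\bar\epsilon)^{-1/\lambda}/K\le K_1\le\epsilon^{-1/\lambda}$ and $(1-\xi)/\lambda>\xi$. For $c=2$, it follows from $mQ^2T\le K_2\le KmQ^2T\le\epsilon^{-2}$. Define

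$$
p_c=(1-1/K_c)^{|\Sigma_c|-1}\ge1/e,\qquad
r_1=\frac{T\bar\epsilon}{6p_1\gamma^{h_1}},\qquad
r_2=\frac{\bar\epsilon}{6p_2\gamma^{h_2}} .
$$

Clearly $r_1\le1/2$. Since $\gamma^{-h_2}=K_2^\lambda$ and $\lambda\xi\le1/3$, we also have $r_2\le K\epsilon^{-1/10}\bar\epsilon^{2/3}\le1/2$.

**The MDP.** The initial state contains a uniform channel $c\in\{1,2\}$ and two independent, uniformly random functions

$$\mathsf h:V_c\to[K]^{h_c},\qquad \mathsf s:V_c\to\{-1,1\}.$$

Subsequent states record this information and the actions played. The first $h_c$ actions form a *word*. After the next action $A_{h_c}$, the process enters an outcome state.

If exactly one $v\in\Sigma_c$ hashes to the word, the outcome has mean $r_c\,\mathsf s(v)\operatorname{sgn}(A_{h_c})$. Otherwise it has mean zero. Only this transition depends on the secret.

**The policy.** Given the initial state, generate a string of $h_c+1$ actions as follows. With probability $1/2$, choose it uniformly. Otherwise draw $(v,s)\sim q_{\theta/(2Y)}$, play the word $\mathsf h(v)$, and then play a uniform action of sign $s\,\mathsf s(v)$.

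Let $P_\theta(u)$ be the probability that this string begins with $u$. In the state recording $u$, the policy plays $a$ with probability $P_\theta(ua)/P_\theta(u)$. This is a stationary Markov policy with the required string distribution.

**Lemma 6 (Realization).** *This policy class satisfies Assumption 2. For a suitable constant $C_*$, the inequality $\|\nabla J(\theta)\|\le8\epsilon$ implies $\widehat z(\theta/(2Y))=z_T$.*

*Proof.* Each $P_\theta(u)$ is a positive constant plus a nonnegative combination of the values $q_{\theta/(2Y)}(v,s)$. By (5),

$$\|\nabla\log P_\theta(u)\|\le\tfrac12,\qquad \|\nabla^2\log P_\theta(u)\|\le\frac{Y+Y^2}{4Y^2}\le\tfrac12 .$$

The policy scores are therefore bounded by one and 1-Lipschitz.

Now average the outcome over $\mathsf h$ and $\mathsf s$. A uniform string gives mean zero. So does a draw $(v,s)$ with $v\notin\Sigma_c$, because $\mathsf s(v)$ is independent of the signs of the correct items. If $v\in\Sigma_c$, it collides with no other correct item with probability $p_c$, so the mean is $s\,r_cp_c$.

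The outcome is paid with discount $\gamma^{h_c+1}$. Using (4),

$$
J(\theta)=\sum_{c=1}^2\frac{\gamma^{h_c+1}r_cp_c\,\iota}{4}\sum_{v\in\Sigma_c}f_v\Big(\frac\theta{2Y}\Big)
=\frac{\gamma\iota\bar\epsilon}{24}\,F_z\Big(\frac\theta{2Y}\Big).
$$

The quantities $Y$, $1/\iota$ and $1/\delta$ are moderate. We can thus fix $C_*$ so that $\gamma\iota\bar\epsilon\delta/(48Y)\ge8\epsilon$. Lemma 5 completes the proof. ∎

### B.5 The keys must be learned in order

Draw the keys independently and uniformly, and set

$$
n=\Big\lfloor\min\Big\{\frac{K_1}{Q\beta^{h_1}},\ \frac{T}{4r_2^2\beta^{h_2}}\Big\}\Big\rfloor .\tag{7}
$$

**Lemma 7 (Hardness of the last key).** *Every learner using at most $n$ episodes guesses $z_T$ with probability at most $1/2$.*

*Proof.* We may fix the learner's random seed and assume that it plays exactly $n$ episodes, ending none before its outcome voluntarily. Draw the lengths, the channels, and the hash functions for both channels in advance. Let $\mathbb P$ be the joint law of the keys and the interaction.

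An episode is a *$c$-hit on stage $j$* if it has channel $c$, its length satisfies $H>h_c$, and its word equals $\mathsf h(v)$ for some $v\in V_c$ beginning with $(j,z_j)$. The number of such items is at most $\nu_1=1$ for $c=1$, and at most $\nu_2=2mQ$ for $c=2$. Put $N_1=k$ and $N_2=\lceil k/r_2^2\rceil$. By (7) and the choice of $h_2$,

$$n\beta^{h_c}\nu_c/K_c\le N_c/Q,\qquad c=1,2.\tag{8}$$

Define two episode indices for each stage:

- $\sigma_j$ is the first episode by whose end stage $j$ has received $N_1$ 1-hits or $N_2$ 2-hits.
- $\tau_j$ is the first episode by whose end it has received $2N_2$ 2-hits.

An index is infinite if its threshold is never reached, and we set $\tau_{T+1}=\infty$. Note that $\sigma_j\le\tau_j$. For $j\in[T]$, let

$$
n_j=\min\{\sigma_j,\tau_{j-1},\tau_{j+1},n\},\qquad
E_j=\{\sigma_j=n_j\}\cup\{n_j=n\text{ and the guess equals }z_j\}.
$$

Informally, $E_j$ says that key $j$ is found before a neighboring stage has supplied enough hints. We show that this is unlikely.

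**Step 1: removing one key.** Define $\mathbb P_j$ by deleting from $\Sigma_1$ and $\Sigma_2$ every item that involves $z_j$. These are the items of stage $j$ and the hints that point to stage $j$. Hits are still defined using the original keys. Under $\mathbb P_j$, the key $z_j$ is independent of the interaction and of all variables drawn in advance.

Fix a channel $c$ and $k$ distinct episodes. For each episode, fix one of the at most $\nu_c$ suffixes that can follow $(j,\zeta)$ in an item. For a tuple of words $u=(u_1,\dots,u_k)$, let $X(u)$ be the fraction of keys $\zeta$ whose chosen items hash to these words in the respective episodes.

This is an average of $Q^m$ independent Bernoulli variables of mean $K_c^{-k}$. By (6),

$$
\mathbb E\max_uX(u)\le K_c^{-k}+\Big(\sum_u\operatorname{Var}X(u)\Big)^{1/2}
\le K_c^{-k}+Q^{-m/2}\le2K_c^{-k}.
$$

Whatever words the learner chooses, the conditional probability over $z_j$ that all $k$ items match is at most $\max_uX(u)$. This maximum depends only on the hash functions, so it is independent of the episode lengths.

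Let $Z_c$ count the $c$-hits on stage $j$. Summing over episodes and suffixes, and using (8), gives

$$
\mathbb E_j\binom{Z_c}{k}\le2\binom nk\Big(\frac{\beta^{h_c}\nu_c}{K_c}\Big)^k\le\frac{2(N_c/Q)^k}{k!}.
$$

Since $\binom{N_c}{k}\ge(N_c/k)^k$, Markov's inequality yields $\mathbb P_j(Z_c\ge N_c)\le2(e/Q)^k$. The guess equals $z_j$ with probability at most $Q^{-m}$. Hence

$$\mathbb P_j(E_j)\le5(e/Q)^k.\tag{9}$$

**Step 2: restoring the key.** Work in the filtration that includes all keys from the start. Then $n_j$ is a stopping time, and $E_j$ is determined at that time.

The conditional law of an observed outcome differs between $\mathbb P$ and $\mathbb P_j$ only in a hit on stage $j$ or a 2-hit on an adjacent stage. Whether an episode is such a hit is determined before its outcome is drawn. In channel $c$, the two means $u,u'$ lie in $[-r_c,r_c]$. The conditional second moment of the likelihood ratio under $\mathbb P_j$ is therefore

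$$1+\frac{(u-u')^2}{1-u'^2}\le e^{6r_c^2}.$$

Let $\mathcal L_i$ be the likelihood ratio of $\mathbb P$ to $\mathbb P_j$ after $i$ episodes. It follows that $\mathcal L_i^2\exp(-6\sum r_c^2)$, with the sum over these hits up to episode $i$, is a $\mathbb P_j$-supermartingale. Through episode $n_j$, the sum is at most

$$N_1r_1^2+5N_2r_2^2\le7k .$$

Optional stopping gives $\mathbb E_j\mathcal L_{n_j}^2\le e^{42k}$. By Cauchy–Schwarz, (9) and the choice of $Q$,

$$\mathbb P(E_j)\le\sqrt5\,(e^{43}/Q)^{k/2}\le3\epsilon^2 .$$

Since $T\le1/\epsilon$, the union of the events $E_j$ has probability at most $3\epsilon\le1/4$.

**Step 3: counting episodes.** Suppose no $E_j$ occurs and the guess equals $z_T$. Because $E_T$ does not occur, we have $\tau_{T-1}<\min\{\sigma_T,n\}$.

Now suppose $\tau_j<\min\{\sigma_{j+1},n\}$ for some $j\ge1$. Then $\sigma_j<\min\{\tau_{j+1},n\}$. Because $E_j$ does not occur, we must have $\tau_{j-1}<\sigma_j$. Downward induction gives

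$$\sigma_0\le\tau_0<\sigma_1\le\tau_1<\dots<\sigma_{T-1}\le\tau_{T-1}<n .$$

Each of the $T$ disjoint intervals $(\sigma_j,\tau_j]$ contains at least $N_2$ episodes with $H>h_2$. The expected total number of such episodes is $n\beta^{h_2}\le TN_2/4$. By Markov's inequality, this event has probability at most $1/4$. Adding the bound from Step 2 proves the lemma. ∎

### B.6 Proof of Theorem 3

Use $\widehat z(\theta_{\rm OUT}/(2Y))$ as the guess. By Lemmas 6 and 7, every learner limited to the $n$ episodes in (7) has $\|\nabla J(\theta_{\rm OUT})\|>8\epsilon$ with probability at least $1/2$. It remains to bound $n$ from below.

For the deep channel, $\gamma^{h_1}<T\bar\epsilon/\gamma\le2\bar\epsilon^{1-\xi}/\gamma$. The second expression in (2) gives

$$
\frac{K_1}{Q\beta^{h_1}}=\frac{\gamma^{-h_1(2+\rho/\lambda)}}{Q}\ge\frac{\bar\epsilon^{-\kappa}}{CQ}.
$$

For the shallow channel, $r_2\le\bar\epsilon\gamma^{-h_2}/2$ and $K_2\le KmQ^2T$. The first expression in (2) gives

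$$
\frac{T}{4r_2^2\beta^{h_2}}\ge T\bar\epsilon^{-2}K_2^{\rho-1}\ge\frac{T^\rho\bar\epsilon^{-2}}{KmQ^2}\ge\frac{\bar\epsilon^{-\kappa}}{KmQ^2}.
$$

Thus $N^\star_\beta(\epsilon,d)\ge n/8\ge\epsilon^{-\kappa}/(Q\ell)^C$. Substituting $Q\le C\epsilon^{-C/\sqrt d}$ and enlarging $C$ proves the theorem. ∎
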